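# On the Minimax Theory of Point Processes with General History Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural point processes let the event intensity depend on the past in an unrestricted way, but their known rates of convergence concern structured models such as Poisson and Hawkes processes. We determine the minimax excess risk, up to polylogarithmic factors, when the intensity is an arbitrary bounded, $s$-smooth function of the history with fading memory. The result holds for any number of sequences of any length. For total observation time $\tau$, maximal event rate $u$ and memory decay $e^{-\beta a}$, the minimax risk is

$$
\exp\Big(-\sqrt{8sJ\log\tau}\Big)(\log\tau)^{O(1)},\qquad J=\Big(1+\frac{u}{2\beta}\Big)\log\Big(1+\frac{2\beta}{u}\Big)-1 .
$$

Exponential decay is a critical case. Typical histories determine the risk under stretched-exponential decay, and rare bursts of events determine it under faster decay. Maximum likelihood over one recurrent architecture attains all these rates without knowing the smoothness or the memory profile.

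## 1 Introduction

A temporal point process (TPP) describes events that occur at irregular times, such as trades, earthquakes and neural spikes. Its law is determined by its conditional intensity, the instantaneous event rate given the past (Daley and Vere-Jones, 2003). Classical models prescribe how the past enters this rate. Neural models learn the dependence from data (Du et al., 2016; Mei and Eisner, 2017; Omi et al., 2019).

Rates of convergence are known when the dependence has a prescribed form. Examples are Poisson processes (Kirichenko and van Zanten, 2015), linear Hawkes processes (Reynaud-Bouret and Schbath, 2010; Hansen et al., 2015) and nonlinear Hawkes processes (Sulem et al., 2024). Closest to our work, Chen et al. (2024) bound the excess risk of recurrent neural networks (RNNs) for Poisson and Hawkes targets, given many sequences on a fixed interval. In all these models the unknowns are functions of one variable. The general inequalities of van de Geer (1995) and Baraud and Birgé (2009) apply more widely, but they leave the complexity of the class to be determined.

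This leaves a basic question: *how well can an intensity be learned if we assume only that it is smooth in the past event times and gradually forgets them, and can a neural model achieve that accuracy?* To our knowledge, neither part has been answered.

Rates slower than every power of the sample size are familiar from functional regression (Mas, 2012; Meister, 2016). They also occur in the Wasserstein convergence of empirical laws of point processes (Huang et al., 2026). In discrete time, Pan et al. (2024) study the metric entropy of fading-memory systems, and Wieck-Sosa and Shalizi (2026) study infinite-memory prediction through predictive states. These results do not give the rate for our problem.

There are three difficulties.

(a) *Random dimension.* The number of relevant past events is unbounded. Crowded histories are rare, but they are much harder to learn.

(b) *Unequal influence.* Older events need to be located less precisely, and the appropriate precision depends on the rest of the history.

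(c) *Endogenous design.* The unknown function generates the histories at which it is observed, possibly along a single trajectory.

We address (a) and (b) by giving each history its own resolution. A budget of $\log\tau$ nats is divided among its events by reverse water-filling, as in rate-distortion theory (Cover and Thomas, 2006). We address (c) with the Poisson embedding of Brémaud and Massoulié (1996).

Our contributions are as follows.

(i) We show that the minimax risk equals, up to polylogarithmic factors, the mean squared resolution of a Poisson history. This holds for every memory profile with at least stretched-exponential decay.

(ii) We evaluate this quantity, including the exact leading constant of its exponent, and find a phase transition at exponential memory.

(iii) We prove that an RNN attains the rate adaptively. For exponential memory, we also determine how many past events an optimal predictor must retain.

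Section 2 gives the setting and Section 3 the main results. Sections 4–6 state the stochastic, approximation and lower bounds. Section 7 treats the context length, and Section 8 concludes. The remaining proofs are in the supplementary material.

## 2 Preliminaries

### 2.1 Learning Framework

A *history* is a finite set $H=\{a_1<\dots<a_m\}\subset(0,\infty)$ of ages. We put $a_j=\infty$ for $j>m$. An event sequence $(t_j)$ started at time $0$ has history $H_t=\{t-t_j:t_j<t\}$ at time $t$.

We observe $n\ge1$ independent sequences on $[0,T]$, where $T\ge1$. Each has intensity $f(H_t)$ for an unknown function $f$. Write

$$
\tau=nT,\qquad \Lambda=\log\tau .
$$

The loss of a positive predictor $g$ on one sequence is $\int_0^Tg(H_t)\,dt-\sum_j\log g(H_{t_j})$. Its excess risk per unit time on an independent test sequence is

$$
\mathrm{ER}(g)=\frac1T\,\mathbb E\int_0^Td\big(f(H_t),g(H_t)\big)\,dt,\qquad d(x,y)=x\log\frac xy-x+y .
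$$

We use the elementary bounds $(x-y)^2/(2\max\{x,y\})\le d(x,y)\le(x-y)^2/y$.

### 2.2 Intensities with Fading Memory

A *memory profile* is a nonincreasing function $w:(0,\infty)\to[0,1]$ satisfying

$$
w(a_0)>0\ \text{ for some }a_0\in(0,1],\qquad w(a)=O\big(e^{-a^{\gamma_0}}\big)\ \text{ for some }\gamma_0>0 .
$$

Fix an integer $s\ge1$ and constants $K>0$ and $0<l<u$. The class $\mathcal F$ consists of all $f$ with the following properties.

**(A1)** $l\le f\le u$.

**(A2)** Deleting an event of age $a$ changes $f$ by at most $Kw(a)$.

**(A3)** For each $m$, the function $f$ is $C^s$ on $\{0<a_1<\dots<a_m\}$. For $1\le k\le s$ and all indices $j_1,\dots,j_k$, not necessarily distinct,

$$
|\partial_{j_1}\cdots\partial_{j_k}f|\le K\big(w(a_{j_1})\cdots w(a_{j_k})\big)^{1/k}.
$$

Condition (A2) is the usual Lipschitz condition for point process dynamics. The class contains nonlinear Hawkes intensities $\Psi(\sum_j\mu(a_j))$ for a suitable $K$, provided $l\le\Psi\le u$, the first $s$ derivatives of $\Psi$ are bounded and continuous, and $\mu\in C^s$ has $|\mu^{(k)}|=O(w)$ for $0\le k\le s$. It also allows interactions of every order among past events. We do not require $K$ to be small.

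### 2.3 Network Structure

Fix any constant $c\ge\max\{2/\gamma_0,\,3\sqrt s,\,u,\,1/l\}$ and set

$$
A=\Lambda^c,\qquad M=\lceil3cA\rceil,\qquad D=c\sqrt{\Lambda\log\Lambda},\qquad S=\lfloor\tau e^{-D}\rfloor .
$$

The recurrent state $z\in[0,A]^M$ starts at $(A,\dots,A)$. Between events, each coordinate increases at unit speed until it reaches $A$. At an event, $z$ becomes $(0,z_1,\dots,z_{M-1})$. This is a ReLU recurrence with fixed weights, and it maintains $z_j=\min\{a_j,A\}$.

The class $\mathcal G$ applies a trainable ReLU network to $z$ and clips the output to $[1/c,c]$. The network has depth at most $\Lambda^2$, width at most $S$, and at most $S$ nonzero parameters, each bounded by $\tau^4$ in absolute value. The estimator $\hat f$ minimizes the total training loss over $\mathcal G$.

### 2.4 Notations

The letter $C$ denotes constants that may depend on $s,K,l,u,w,c$, but not on $n$, $T$ or $f$. All statements concern sufficiently large $\tau$. We write $\log_+x=\max\{\log x,0\}$.

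Let $\Pi=\{\xi_1<\xi_2<\cdots\}$ be a Poisson process of rate $u$ on $(0,\infty)$, and let $\Pi_T=\Pi\cap(0,T]$. Our choices ensure that

$$
\int_A^\infty w\le\tau^{-10},\qquad w(A/2)<e^{-D-1},\qquad \mathbb P\big(\#(\Pi\cap(0,A))\ge M\big)\le\tau^{-10}.\tag{1}
$$

We realize each sequence by *Poisson embedding*. Take a unit-rate Poisson process on $(0,\infty)\times[0,u]$, and accept a point $(t,y)$ when $y\le f(H_t)$. Let $\bar H_t$ contain the ages of all points before $t$, accepted or not. Then $H_t\subseteq\bar H_t$, and $\bar H_t$ has the law of $\Pi_t$.

## 3 Main Results

For a budget $b>0$, define the *resolution* of a history by

$$
h_b(H)=\max_{1\le m\le\#H}\Big(e^{-sb}\prod_{j=1}^mw(a_j)\Big)^{1/m},\qquad h_b(\emptyset)=0 .
$$

Put

$$
\rho=\mathbb E\,h_\Lambda(\Pi_T)^2,\qquad \mathcal R=\inf_{\hat g}\sup_{f\in\mathcal F}\mathbb E\,\mathrm{ER}(\hat g).
$$

The infimum is over all estimators, including those whose predictions depend explicitly on $t$.

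**Theorem 1.** *Uniformly in $n\ge1$ and $T\ge1$,*

$$
\Lambda^{-C}\rho\ \le\ \mathcal R\ \le\ \sup_{f\in\mathcal F}\mathbb E\,\mathrm{ER}(\hat f)\ \le\ \Lambda^C\rho .
$$

**Theorem 2.** *Let $\tau\to\infty$. In (i)–(iii), suppose that $w(a)=e^{-\beta a^\gamma}$ with $\beta>0$, and that $T\ge\Lambda$.*

*(i) (Slow forgetting) If $0<\gamma<1$, then*

$$
\log\frac1{\mathcal R}=(2+o(1))\,\beta^{\frac1{1+\gamma}}\Big(\frac{(1+\gamma)s\Lambda}{\gamma u}\Big)^{\frac\gamma{1+\gamma}}.
$$

*(ii) (Exponential forgetting) If $\gamma=1$, put $x=2\beta/u$ and $J=(1+1/x)\log(1+x)-1$. Then*

$$
\log\frac1{\mathcal R}=\sqrt{8sJ\Lambda}+O(\log\Lambda).
$$

*(iii) (Fast forgetting) If $\gamma>1$, then*

$$
\log\frac1{\mathcal R}=(2+o(1))\sqrt{s(1-1/\gamma)\Lambda\log\Lambda}.
$$

*(iv) (Finite memory or horizon) If $w$ has bounded support, or if $T$ stays bounded, then*

$$
\log\frac1{\mathcal R}=(2+o(1))\sqrt{s\Lambda\log\Lambda}.
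$$

**Remark 1.** In every case, $\mathcal R$ decays faster than any power of $1/\log\tau$. The factors $\Lambda^{\pm C}$ are therefore of lower order. Polynomial rates are impossible, even with finite memory and any fixed smoothness.

**Remark 2.** Setting $\gamma=1$ in (i) would give $x/2$ in place of $J$. This is the answer obtained from typical histories alone, and it is too optimistic because $J<x/2$. The proof of (ii) identifies harder histories, in which the event rate rises from $u$ to $u+2\beta$ as the present approaches.

**Remark 3.** The architecture depends only on $\tau$ and $c$. One estimator thus adapts to every class $\mathcal F$ for which $c$ satisfies the inequality in Section 2.3.

The upper bound in Theorem 1 follows from Theorems 3 and 4 and Lemma 1(b). The lower bound is Theorem 5.

## 4 Stochastic Error

**Theorem 3.** *For every $f\in\mathcal F$,*

$$
\mathbb E\,\mathrm{ER}(\hat f)\le C\inf_{g\in\mathcal G}\mathrm{ER}(g)+\Lambda^Ce^{-D}.
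$$

*The same holds with $\mathcal G$ replaced by any nonempty closed subclass, both in the estimator and in the infimum.*

The proof first bounds the error along the training trajectories by the Hellinger martingale method (van de Geer, 1995). A coupling then shows that the process forgets its past in polylogarithmic time. This transfers the bound to a test sequence, even when $n=1$.

## 5 Approximation Error

The next lemma shows that $h_b$ is a water level: an event of age $a$ costs $s^{-1}\log_+(w(a)/\eta)$ at resolution $\eta$. It also shows that a moderate reduction of the budget has little effect.

**Lemma 1.**

*(a) For $\eta>0$, we have $h_b(H)\ge\eta$ if and only if $\sum_{a\in H}\log_+(w(a)/\eta)\ge sb$. The same holds with both inequalities strict. In particular, adding events cannot decrease $h_b$.*

*(b) $\rho\ge\exp\big(-(2+o(1))\sqrt{s\Lambda\log\Lambda}\big)\ge e^{-D}$.*

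*(c) $h_{\Lambda-2D}(H)\le e^{-D}+\Lambda^{4c^2}h_\Lambda(H)$.*

**Theorem 4.** *For every $f\in\mathcal F$, some $g^*\in\mathcal G$ satisfies $\mathrm{ER}(g^*)\le\Lambda^C\rho$.*

The construction uses a tree of Taylor polynomials and stops each branch when its budget is spent. We discard histories with very many events by truncating the event count, a device also used by Chen et al. (2024). Among the remaining histories, crowded ones stop at coarser levels of the tree.

## 6 Lower Bound

**Theorem 5.** $\mathcal R\ge\Lambda^{-C}\rho$.

We apply Assouad's method (Tsybakov, 2009) to small downward perturbations of the constant intensity $u$. Each perturbation is supported on histories of probability at most $1/\tau$, so it cannot be reliably detected. Together, the perturbations cover enough probability to account for $\rho$.

## 7 Necessity of a Long Context

Many models retain only a fixed number of recent events. The next theorem gives the cost of this restriction.

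**Theorem 6.** *Let $w(a)=e^{-\beta a}$, $x=2\beta/u$ and $m\ge1$.*

*(a) If $T\ge2+4m/u$, there is an $f\in\mathcal F$ for which every predictor depending only on $t,a_1,\dots,a_m$ has excess risk at least $C^{-1}m^{-2}(1+x)^{-m}$.*

*(b) For $m\le M$, restrict $\mathcal G$ to networks that read only $z_1,\dots,z_m$. The resulting estimator has risk at most $\Lambda^C\rho+C(1+x)^{-m}$ for every $f\in\mathcal F$.*

Consequently, for $T\ge\Lambda$, the context length necessary and sufficient for the minimax rate, up to polylogarithmic factors in the risk, is

$$
\frac{\sqrt{8sJ\log\tau}}{\log(1+2\beta/u)}+O(\log\log\tau).
$$

## 8 Discussion

We have characterized the difficulty of learning a smooth, history-dependent intensity by one Poisson expectation, and shown that an RNN attains it. The lower bound also shows that the polynomial rates known for Hawkes models rely on their structure. Smoothness and forgetting alone cannot produce such rates.

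Several questions remain. We do not determine the power of $\log\tau$ in Theorem 1. We do not cover polynomially decaying memory, unbounded intensities or marked events. Finally, our upper bound concerns a global minimizer of the loss with a fixed recurrent layer, and does not analyze gradient training.

---

# Supplementary Material

## 9 Proofs in Sections 4 and 5

### 9.1 Proof of Theorem 3

Write

$$
\|g\|_n^2=\sum_{i=1}^n\int_0^Tg(H_{i,t})^2\,dt,\qquad \|g\|^2=\frac1T\,\mathbb E\int_0^Tg(H_t)^2\,dt ,
$$

where the expectation is over a test sequence.

**Step 1. Discretize the class.** We use the standard count for sparse networks (Schmidt-Hieber, 2020). There are at most $e^{CS\Lambda}$ choices of the nonzero parameters. Propagating a parameter change through the layers shows that the output is $e^{C\Lambda^3}$-Lipschitz in the parameters. Hence $\mathcal G$, or any subclass, has a $\tau^{-2}$-net $\mathcal N$ in supremum norm with

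$$
\log\#\mathcal N\le CS\Lambda^3 .
$$

Let $\tilde f\in\mathcal N$ be within $\tau^{-2}$ of $\hat f$.

**Step 2. Bound the training error.** Let $L(g)$ be the training log-likelihood. For fixed $g$, the variable

$$
\exp\Big(\tfrac12\big(L(g)-L(f)\big)+\tfrac12\|\sqrt g-\sqrt f\|_n^2\Big)
$$

is the likelihood ratio of intensity $\sqrt{fg}$ to intensity $f$, so it has mean one. Summing over $\mathcal N$ and applying Jensen's inequality gives

$$
\mathbb E\big[L(\tilde f)-L(f)\big]+\mathbb E\|\tilde f^{1/2}-f^{1/2}\|_n^2\le2\log\#\mathcal N .
$$

Fix $g$ in the class. We have $L(\hat f)\ge L(g)$ and $\mathbb E[L(f)-L(g)]=\tau\,\mathrm{ER}(g)$. Also $\mathbb E|L(\tilde f)-L(\hat f)|\le\tau^{-2}(cu\tau+\tau)\le1$. Since all intensities are at most $c$,

$$
\mathbb E\|\tilde f-f\|_n^2\le C\big(\tau\,\mathrm{ER}(g)+\log\#\mathcal N+1\big).\tag{2}
$$

**Step 3. Couple different pasts.** Put $f_A(H)=f(H\cap(0,A))$. By (A2) and (1),

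$$
\mathbb E|f(H_t)-f_A(H_t)|\le Ku\tau^{-10}.\tag{3}
$$

Let $X^{(r)}$ be the process that starts with empty history at time $r$, uses intensity $f_A$, and is driven by the same Poisson points as the observed sequence. A first disagreement between $X^{(0)}$ and that sequence requires a mark between $f(H_t)$ and $f_A(H_t)$. Its probability on $[0,T]$ is therefore at most $KuT\tau^{-10}$.

Now take two $f_A$-processes with arbitrary pasts at time $r$ and the same driving points afterwards. Summing over the driving points $t_j\in(r,r+A]$, put

$$
V=\sum_j\int_{r+A}^\infty w(t-t_j)\,dt .
$$

Its mean is at most $v=u\int_0^\infty aw(a)\,da$, so $\mathbb P(V\le2v)\ge1/2$.

After time $r+A$, and until the next disagreement, the two truncated histories differ only in these points. The hazard of a disagreement is thus at most $K\sum_jw(t-t_j)$, whose integral is $KV$. It follows that the processes agree on $(r+A,r+2A]$ with probability at least $p=e^{-2Kv}/2$. In that case they agree forever afterwards.

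Set $B=2A\lceil10\Lambda/p\rceil$. Repeating the argument shows that $X^{(r)}$ and $X^{(0)}$ have the same truncated histories after time $r+B$, except with probability $\tau^{-10}$.

**Step 4. Pass to the test error.** Divide $(0,T]$ into blocks $((k-1)B,kB]\cap(0,T]$. Let $Y_{ik}(g)$ be the integral of $(g-f_A)^2$ over block $k$ of sequence $i$, evaluated along $X^{(\max\{k-2,0\}B)}$.

Both $g$ and $f_A$ depend only on ages below $A$. By Step 3, outside an event of probability $C\tau^{-9}$,

$$
\sum_{i,k}Y_{ik}(g)=\|g-f_A\|_n^2\qquad\text{for all }g\in\mathcal N .
$$

The variables $Y_{ik}(g)$ lie in $[0,B']$, where $B'=c^2B$. Those with $k$ of the same parity are independent. For $Y\in[0,B']$ we have $\mathbb Ee^{-Y/B'}\le e^{-\mathbb EY/(2B')}$. Applying this and Jensen's inequality to each parity gives

$$
\mathbb E\max_{g\in\mathcal N}\sum_{i,k}\Big(\tfrac12\mathbb EY_{ik}(g)-Y_{ik}(g)\Big)\le2B'\log\#\mathcal N .
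$$

The exceptional event changes these expectations by at most $C\tau^{-8}$. Therefore

$$
\tau\,\mathbb E\|\tilde f-f_A\|^2\le2\,\mathbb E\|\tilde f-f_A\|_n^2+4B'\log\#\mathcal N+1 .
$$

Combine this with (2), (3) and $\mathrm{ER}(\hat f)\le c\|\hat f-f\|^2$. Since $B'\le\Lambda^C$ and $S/\tau\le e^{-D}$, the theorem follows. ∎

### 9.2 Proof of Lemma 1

(a) We have $h_b(H)\ge\eta$ exactly when some partial sum $\sum_{j\le m}\log(w(a_j)/\eta)$ is at least $sb$. The terms are nonincreasing. Hence the largest partial sum, when positive, is the sum of the positive terms. The strict case is identical.

(b) Take $m=\lceil2\sqrt{s\Lambda/\log\Lambda}\rceil$. The probability that $\Pi$ has exactly $m$ points in $(0,a_0]$ is $\exp(-(1+o(1))\sqrt{s\Lambda\log\Lambda})$. On that event,

$$
h_\Lambda(\Pi_T)^2\ge w(a_0)^2e^{-2s\Lambda/m}\ge w(a_0)^2e^{-\sqrt{s\Lambda\log\Lambda}}.
$$

This proves the first inequality. The second follows from $c\ge3\sqrt s$.

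(c) Put $b=\Lambda-2D\ge\Lambda/2$. Suppose $h_b(H)>e^{-D}$, and let $m$ attain the maximum defining it. Since $w\le1$, we have $m\ge sb/D$. Thus

$$
h_\Lambda(H)\ge e^{-2sD/m}h_b(H)\ge e^{-2D^2/b}h_b(H)\ge\Lambda^{-4c^2}h_b(H).\qquad∎
$$

### 9.3 Proof of Theorem 4

Put $b=\Lambda-2D$ and $k_*=\lceil D\rceil$.

**Step 1. Build nested partitions.** For $0\le i<k_*$, define the band

$$
\{a:e^{-i-1}<w(a)\le e^{-i}\}.
$$

By (1), each band is a possibly empty interval inside $(0,A/2)$.

At level $k\in\{0,\dots,k_*\}$, call the bands with $i<k$ *active*. Their union is an initial interval of $(0,\infty)$. Denote its right endpoint by $A_k$, with $A_k=0$ if it is empty. Split active band $i$ into $q_{ik}$ equal intervals, where $q_{ik}$ is the least power of two that is at least $e^{(k-i)/s}$.

A level-$k$ *cell* specifies the number $m$ of active ages and the interval containing each of $a_1,\dots,a_m$. We consider only nonempty cells. Level $0$ has one cell, and each later cell lies in a unique parent cell of the preceding level.

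If the active ages lie in bands $i_1,\dots,i_m$, define the *cost* of the cell as $\sum_j\log(2k_*q_{i_jk})$. Costs do not decrease from parent to child. Call a cell *admissible* if its cost is at most $b$. An admissible cell has $m\le b/\log2<M$.

**Step 2. Count the admissible cells.** The sum of $1/(2k_*q_{ik})$ over all level-$k$ intervals is at most $1/2$. Hence

$$
\sum_{\text{level-}k\text{ cells}}e^{-\mathrm{cost}}\le\sum_{m\ge0}2^{-m}=2 .
$$

There are consequently at most $2(k_*+1)e^b$ admissible cells in total.

**Step 3. Bound the resolution reached.** Let $\Gamma=e(4k_*)^s$. An age $a$ in an active band $i$ satisfies $2k_*q_{ik}\le(\Gamma e^kw(a))^{1/s}$. By Lemma 1(a), the level-$k$ cell containing $H$ is admissible whenever $e^{-k}\ge\Gamma h_b(H)$. The deepest admissible level $k(H)$ therefore satisfies

$$
e^{-k(H)}\le e^{-D}+e\Gamma h_b(H).\tag{4}
$$

**Step 4. Approximate within each cell.** Let $Q$ be a level-$k$ cell with $m$ active ages. Their possible values form a convex set. Let $p_Q$ be the Taylor polynomial of degree $s-1$ of $f(\{a_1,\dots,a_m\})$ at a point of this set.

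An interval in band $i$ has length at most $Ae^{-(k-i)/s}$. By (A3), each of the $m^s$ remainder terms is at most $KA^se^{-k}$. Inactive ages have $w\le e^{-k}$. If $H\in Q$ has fewer than $M$ ages below $A$, then (A2) gives

$$
|f(H)-p_Q(H)|\le K\big((MA)^s+M\big)e^{-k}+K\sum_{a\in H,\,a\ge A}w(a).\tag{5}
$$

Give the parent of the root the zero polynomial, and define

$$
g^\circ=\sum_{Q\text{ admissible}}\big(p_Q-p_{\mathrm{parent}(Q)}\big)\mathbf 1_Q .
$$

At every history, this sum telescopes to the polynomial of the deepest admissible cell.

**Step 5. Implement the sum by a network.** Call a history *regular* if it has fewer than $M$ ages below $A$ and no age within $\tau^{-2}$ of an endpoint of a level-$k_*$ interval. Subsets of regular histories are regular. There are $\tau^{o(1)}$ endpoints, so (1) shows that $\bar H_t$ is regular with probability at least $1-\tau^{-1}$.

For an admissible level-$k$ cell $Q$ with intervals $I_1,\dots,I_m$, set

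$$
\delta_Q(z)=\sum_{j\le m}\operatorname{dist}(z_j,I_j)+(A_k-z_{m+1})_+ .
$$

This is a sum of at most $2M$ ReLU units. On a regular history, it is zero if $H\in Q$ and at least $\tau^{-2}$ otherwise.

The polynomial $p_Q-p_{\mathrm{parent}(Q)}$ has degree below $s$, at most $\Lambda^C$ terms, and coefficients bounded by $\Lambda^C$. By Lemma 2, a network of depth $O(\Lambda)$ and size $\Lambda^C$ computes it within $\tau^{-2}$ on $[0,A]^M$. Its output $y_Q$ satisfies $|y_Q|\le\tau$. On regular histories, therefore,

$$
(y_Q-\tau^3\delta_Q)_+-(-y_Q-\tau^3\delta_Q)_+=y_Q\mathbf 1_Q .
$$

Sum these networks and clip the result to obtain $g^*$. Its parameters are bounded by $\tau^3$, and its size is at most $\Lambda^Ce^b\le S/2$. Thus $g^*\in\mathcal G$. Clipping cannot increase the error. By (4), (5) and Lemma 1(c), every regular $H$ satisfies

$$
|f(H)-g^*(H)|\le\Lambda^C\big(h_\Lambda(H)+e^{-D}\big)+K\sum_{a\in H,\,a\ge A}w(a).\tag{6}
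$$

The right side does not decrease when $H_t$ is replaced by $\bar H_t$. By (1) and Lemma 1(b), its second moment is then at most $\Lambda^C\rho$. Irregular histories contribute at most $C/\tau\le\rho$. This proves the theorem. ∎

## 10 Proofs in Sections 3, 6 and 7

### 10.1 Proof of Theorem 5

We may assume that $w=1$ on $(0,a_0]$. Indeed, raising $w$ to $1$ there cannot decrease $\rho$. If we also replace $K$ by $Kw(a_0)$, the new class lies in the original one.

**Step 1. Select a resolution.** Write $h=h_\Lambda(\Pi_T)\le1$ and $k_*=\lceil D\rceil$. Then

$$
\rho\le e^{-2k_*}+\sum_{k=1}^{k_*}e^{-2(k-1)}\,\mathbb P(h\ge e^{-k}).
$$

By Lemma 1(b) and (1), there is an $\eta\in[e^{-D-1},1]$ such that

$$
\eta^2\,\mathbb P(E_0)\ge\Lambda^{-C}\rho,\qquad E_0=\{h\ge\eta,\ \#(\Pi\cap(0,A))<M\}.\tag{7}
$$

**Step 2. Discretize the ages.** Put $\Delta=a_0/(6M)$ and $w_T=w\mathbf 1_{(0,T]}$. Give the *slot* $((i-1)\Delta,i\Delta]$ the weight $v_i=w_T((i+2)\Delta)$. Let $I\ge1$ be the largest index with $v_I\ge\eta$, and put $A'=(I+1)\Delta$. Then

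$$
A'+\Delta\le\min\{T,A/2\},\qquad w\ge\eta\ \text{ on }(0,A'] .
$$

Let $E$ be the event that the first $I$ slots contain fewer than $M$ points of $\Pi$, and that their slot indices $i_j$ satisfy

$$
\sum_j\log(v_{i_j}/\eta)\ge s\Lambda.\tag{8}
$$

We claim that $\mathbb P(E)\ge\mathbb P(E_0)/2$. The event $E_0$ depends on the points in $(0,a_0]$ only through their number. Given $E_0$, the interval $(0,3\Delta]$ is therefore empty with probability at least $1-3M\Delta/a_0=1/2$.

On this event, shift all points down by $3\Delta$. A point originally at $a$ enters a slot of weight at least $w_T(a)$. By Lemma 1(a), the shifted configuration satisfies $E$. The claim follows because $(\Pi-3\Delta)\cap(0,\infty)$ has the law of $\Pi$.

**Step 3. Construct the perturbations.** Split slot $i\le I$ into $\lceil4M^2(v_i/\eta)^{1/s}\rceil$ equal intervals. A *pattern* $Q$ is an increasing list of $m<M$ distinct intervals $I_1,\dots,I_m$ whose slots satisfy (8). Since $u\Delta\le1$,

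$$
\prod_{j\le m}u|I_j|\le\prod_{j\le m}(\eta/v_{i_j})^{1/s}\le\frac1\tau.\tag{9}
$$

For each interval $I_j$, choose a smooth function $\psi_{I_j}$ with values in $[0,1]$ and compact support in the interior of $I_j$. Require it to equal one on a subinterval of relative length $1-1/(4M)$, called its *plateau*, and to satisfy $|\psi_{I_j}^{(k)}|\le(CM/|I_j|)^k$ for $k\le s$.

Also choose a smooth $\chi$ with values in $[0,1]$ that vanishes below $A'-2\Delta/3$, equals one above $A'-\Delta/3$, and satisfies $|\chi^{(k)}|\le(C/\Delta)^k$. For $\sigma_Q\in\{0,1\}$, define

$$
\phi_Q(H)=\chi(a_{m+1})\prod_{j\le m}\psi_{I_j}(a_j),\qquad f_\sigma=u-\varepsilon\sum_Q\sigma_Q\phi_Q,\qquad \varepsilon=\eta\Lambda^{-C_1}.
$$

The functions $\phi_Q$ have disjoint supports and depend only on ages below $A'$. For a large constant $C_1$, each $f_\sigma$ belongs to $\mathcal F$:

- Condition (A1) holds because $\varepsilon\le u-l$.
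- Deleting an age $a<A'$ changes $f_\sigma$ by at most $\varepsilon\le K\eta\le Kw(a)$. Other deletions have no effect. This gives (A2).
- Nonzero derivatives involve only ages with $w(a_j)\ge\eta$. Each differentiation in $a_j$ contributes a factor at most $\Lambda^C(w(a_j)/\eta)^{1/s}$. A derivative of order $k\le s$ is thus at most $\varepsilon\Lambda^{Cs}\prod_{r\le k}(w(a_{j_r})/\eta)^{1/k}$. This gives (A3).

We also take $C_1$ large enough that $\varepsilon M/u\le1/2$.

Let $G_Q$ be the set of configurations on $(0,A')$ with one point in each plateau of $Q$ and no other points. Let $\nu$ be the law of $\Pi\cap(0,A')$.

The event $E$ depends only on the slot counts. Given these counts, the points are independent and uniform within their slots. On $E$, some point misses a plateau with conditional probability at most $1/4$, and two points share an interval with conditional probability at most $1/8$. Independently, slot $I+1$ is empty with probability $e^{-u\Delta}$. Therefore

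$$
\sum_Q\nu(G_Q)\ge\tfrac58e^{-u\Delta}\,\mathbb P(E)\ge\tfrac14\mathbb P(E_0).\tag{10}
$$

**Step 4. Reduce to testing.** Fix $t\in[A',T]$. Let $O$ consist of the training data and the test sequence up to time $t-A'$.

Suppose $\sigma$ and $\sigma'$ differ only at $Q$. At any time, Poisson domination and (9) bound the probability that $\phi_Q\ne0$ by $1/\tau$. The Kullback–Leibler divergence between the two laws of $O$ is hence at most

$$
(n+1)T\cdot\frac{\varepsilon^2}{l}\cdot\frac1\tau\le\frac{2\varepsilon^2}{l}.
$$

By Pinsker's inequality, their total variation distance is at most $1/2$.

The driving points in $(t-A',t)$ are independent of $O$, and their ages have law $\nu$. Given ages $y\in G_Q$, all their marks are at most $u-\varepsilon$ with probability at least $1/2$. All these points are then accepted, and $f_\sigma(H_t)=u-\varepsilon\sigma_Q$. Write $\hat g(O,y)$ for the resulting prediction of an arbitrary estimator. Then

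$$
\mathbb E_\sigma\big(\hat g-f_\sigma(H_t)\big)^2\ge\frac12\sum_Q\mathbb E_\sigma\int_{G_Q}\big(\hat g(O,y)-u+\varepsilon\sigma_Q\big)^2\,d\nu(y).
$$

Average over $\sigma$, pairing vectors that differ only at $Q$. The two squared errors in each pair sum to at least $\varepsilon^2/2$, and the two laws of $O$ have common mass at least $1/2$. The average is therefore at least $\varepsilon^2\sum_Q\nu(G_Q)/16$.

Clipping $\hat g$ to $[l,u]$ cannot increase its excess risk. After clipping, $d(f_\sigma,\hat g)\ge(f_\sigma-\hat g)^2/(2u)$. Finally, $(T-A')/T\ge\Delta/(A'+\Delta)\ge\Delta/A$. Integrating over $t$ and using (7) and (10) gives

$$
\mathcal R\ge\frac{\Delta}{A}\cdot\frac{\varepsilon^2\,\mathbb P(E_0)}{128u}\ge\Lambda^{-C}\rho.\qquad∎
$$

### 10.2 Proof of Theorem 2

By Theorem 1, it suffices to evaluate $\rho$. Define

$$
Z(y)=\sum_{\xi\in\Pi_T}\big(y+\log w(\xi)\big)_+,\qquad p(y)=\mathbb P\big(Z(y)\ge s\Lambda\big).
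$$

Lemma 1(a) gives $\rho=\int_0^\infty2e^{-2y}p(y)\,dy$. Since $p$ is nondecreasing, for all $y,y_1>0$,

$$
e^{-2y}p(y)\le\rho\le e^{-2y_1}+2y_1\sup_{0<y'\le y_1}e^{-2y'}p(y').\tag{11}
$$

Removing the restriction $\xi\le T$ only increases $p$. The lower bounds in (i)–(iii) use ages of order $o(\Lambda)$, so that restriction does not affect them.

**Case (i).** Without the restriction,

$$
\mathbb EZ(y)=\frac{u\gamma}{1+\gamma}\beta^{-1/\gamma}y^{1+1/\gamma},\qquad \operatorname{Var}Z(y)\le y\,\mathbb EZ(y).
$$

Let $y_*$ solve $\mathbb EZ(y_*)=s\Lambda$. Since $\gamma<1$, we have $y_*=o(\sqrt\Lambda)$.

Fix $\delta\in(0,1)$. Chebyshev's inequality gives $p((1+\delta)y_*)\to1$. At $y_1=(1-\delta)y_*$, the Poisson sum $Z(y_1)/y_1$ has jumps at most one and mean at most $(1-\delta)s\Lambda/y_1$. Chernoff's bound gives

$$
p(y_1)\le\exp\big(-\delta^2s\Lambda/(2y_1)\big).
$$

As $\Lambda/y_*^2\to\infty$ and $\delta$ is arbitrary, (11) yields $\log(1/\rho)=(2+o(1))y_*$. This is the stated formula.

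**Case (ii).** Put $v=\log(1+x)$ and $\theta=v/y$. The log moment generating function of $Z(y)$ at $\theta$ is

$$
\Phi=u\int_0^{y/\beta}\big(e^{\theta(y-\beta a)}-1\big)\,da=\frac{2y(x-v)}{xv}.
$$

Chernoff's bound and the arithmetic–geometric mean inequality give

$$
\log\big(e^{-2y}p(y)\big)\le-2y+\Phi-\theta s\Lambda=-\frac{2Jy}{v}-\frac{vs\Lambda}{y}\le-\sqrt{8sJ\Lambda}.\tag{12}
$$

Taking $y_1=\sqrt{2sJ\Lambda}$ in (11) proves the upper bound on $\rho$.

For the lower bound, choose $y=v\sqrt{s\Lambda/(2J)}$. The last inequality in (12) is then an equality. Tilt the law of $\Pi$ by $e^{\theta Z(y)-\Phi}$. Under the tilted law $\widetilde{\mathbb P}$, the points are Poisson with intensity $ue^{\theta(y-\beta a)_+}$, and

$$
\widetilde{\mathbb E}Z(y)=\frac{u}{\beta\theta^2}\big((v-1)e^v+1\big)=\frac{2Jy^2}{v^2}=s\Lambda .
$$

The tilted variance is of order $y^3$, and the third cumulant is of order $y^4$. The error in Lemma 3 is therefore $O(y^{-1/2})$. For a sufficiently large constant $C_2$, it follows that

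$$
\widetilde{\mathbb P}\big(s\Lambda\le Z(y)\le s\Lambda+C_2y\big)\ge y^{-1/2}.
$$

Undoing the tilt gives $p(y)\ge y^{-1/2}e^{\Phi-\theta s\Lambda-C_2v}$. Together with (11), this proves (ii).

**Cases (iii) and (iv).** Put $\kappa=1-1/\gamma$ in (iii) and $\kappa=1$ in (iv). Let $y_1=\sqrt{s\kappa\Lambda\log\Lambda}$.

For $y\le y_1$, only points in an interval of length $r=\Lambda^{(1-\kappa)/2+o(1)}$ contribute to $Z(y)$. Each contributes at most $y$. The event $Z(y)\ge s\Lambda$ thus requires at least $m=s\Lambda/y\ge\Lambda^{1/2-o(1)}$ such points. Its probability is at most $(eur/m)^m$. Uniformly in $y\le y_1$,

$$
-\log\big(e^{-2y}p(y)\big)\ge2y+(1-o(1))\frac{y_1^2}{2y}\ge(2-o(1))y_1 .
$$

By (11), this proves the upper bound on $\rho$.

In (iv), the lower bound is Lemma 1(b). In (iii), take $m=\lceil2s\Lambda/y_1\rceil$ and $r'=(y_1/\log\Lambda)^{1/\gamma}$. The probability of exactly $m$ points in $(0,r']$ is

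$$
e^{-ur'}\frac{(ur')^m}{m!}=e^{-(1+o(1))y_1}.
$$

On that event, $h_\Lambda^2\ge w(r')^2e^{-2s\Lambda/m}\ge e^{-(1+o(1))y_1}$. Multiplying the two bounds completes the proof. ∎

### 10.3 Proof of Theorem 6

(a) Take $f(H)=u-\varepsilon e^{-\beta a_{m+1}}$, where $\varepsilon=c_1/(m+1)$ and $c_1>0$ is a small constant. Deleting an age $a$ affects $f$ only if $a\le a_{m+1}$, and then changes it by at most $\varepsilon w(a)$. Conditions (A1) and (A3) also hold for small $c_1$, so $f\in\mathcal F$.

Identify $\bar H_t$ with $\Pi_t$. On $\{\xi_{m+1}<t\}$, the $m+1$ youngest driving points all have marks at most $u-\varepsilon$ with conditional probability at least $1/2$. In that case $a_j=\xi_j$ for $j\le m+1$.

The gap $\zeta=\xi_{m+1}-\xi_m$ is exponential and independent of $\xi_1,\dots,\xi_m$. Hence every predictor $g$ of the stated form satisfies

$$
\mathbb E\big(f(H_t)-g\big)^2\ge\frac{\varepsilon^2}{2}\,\mathbb E\big[e^{-2\beta\xi_m};\,\xi_m<t-1\big]\,\inf_{y\in\mathbb R}\mathbb E\big[(e^{-\beta\zeta}-y)^2;\,\zeta<1\big].
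$$

The infimum is a positive constant. The preceding expectation equals $(1+x)^{-m}$ times the probability that a gamma variable of shape $m$ and rate $u+2\beta$ is below $t-1$. For $t\ge T/2$, Markov's inequality bounds this probability below by $1/2$. Clipping $g$ to $[l,u]$ and integrating over $t$ proves (a).

(b) Let $H^{(m)}$ contain the $m$ youngest events of $H$. In the network $g^*$ of Theorem 4, fix the inputs $z_{m+1},\dots,z_M$ at $A$. This changes only biases and gives a member of the restricted class that computes $g^*(H^{(m)})$.

Since $H_t^{(m)}\subseteq\bar H_t$, inequality (6) and the argument following it bound the mean squared difference from $f(H_t^{(m)})$ by $\Lambda^C\rho$. Moreover, $a_j\ge\xi_j$ for every $j$, so (A2) gives

$$
\mathbb E\big(f(H_t)-f(H_t^{(m)})\big)^2\le K^2\,\mathbb E\Big(\sum_{j>m}e^{-\beta\xi_j}\Big)^2=C\,\mathbb Ee^{-2\beta\xi_m}=C(1+x)^{-m}.
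$$

Apply Theorem 3 to the restricted class. ∎

## 11 Supporting Lemmas

**Lemma 2** (Yarotsky, 2017, Proposition 3 and its construction). *For $R\ge1$ and $\delta\in(0,1)$, a ReLU network computes $xy$ within $\delta$ on $[-R,R]^2$. Its depth and number of parameters are $O(1+\log(R/\delta))$, and its parameters are $O(R^2)$.*

**Lemma 3** (Berry–Esseen bound for Poisson sums; see Michel, 1993). *Let $Z=\sum_j\varphi(\xi_j)$, where $\varphi$ is bounded and the points form a Poisson process with finite intensity measure $\mu$. Suppose $\sigma^2=\int\varphi^2d\mu>0$. The distribution function of $(Z-\mathbb EZ)/\sigma$ differs from the standard normal one by at most $C_0\sigma^{-3}\int|\varphi|^3d\mu$, where $C_0$ is an absolute constant.*
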